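# On Label Merging and the Source of the Disambiguation Paradox

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging labels can turn a PAC learnable multiclass problem into an unlearnable one. We determine exactly when this happens, for total and partial concept classes over arbitrary label spaces. A learnable class survives every merge if and only if it omits large copies of three explicit patterns, which we call Cantor, split and rainbow. Otherwise a random merge destroys learnability almost surely. If the Natarajan dimension is at most $N$, the first two patterns have order at most $\tau$, and the third has order at most $\rho$, then every merge has DS-dimension $O(N\rho+\tau\rho^2)$. This bound does not involve the number of labels and is optimal up to a constant factor. We also prove a converse to the "disambiguation paradox": if a binary partial class has no learnable binary disambiguation, then each of its learnable disambiguations contains arbitrarily large hypothesis-specific ones.

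## 1. Introduction

Partial concept classes describe assumptions on data by leaving concepts undefined on some inputs (Alon et al., 2021). Xu et al. (2026) show that the Daniely–Shalev-Shwartz (DS) dimension characterizes their learnability over arbitrary label spaces. They also identify a *disambiguation paradox*. There is a learnable partial class whose binary completions are all unlearnable, but which stays learnable when each concept is completed with a label of its own.

A binary completion can be obtained from the richer one by identifying labels. The paradox is therefore an instance of a more general effect: a coarse classification problem can be harder than the fine one from which it is derived. We ask for the exact scope of this effect.

> **Question 1.** *Which learnable classes remain learnable however their labels are merged?*

The answer is a list of three forbidden patterns (Theorem 4.6). None can be dropped, and we determine the worst-case cost of merging in terms of their sizes, up to a constant factor (Theorems 4.1 and 4.5). For example, if a merge raises the DS-dimension from $1$ to $d$, then one of the patterns occurs on $\Omega(d^{1/3})$ points, and the exponent $1/3$ is optimal.

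Xu et al. explain their example by observing that its new labels reveal the target concept. This leaves open whether the paradox could also arise for a different reason.

> **Question 2.** *When no binary disambiguation is learnable, can a learnable disambiguation avoid hypothesis-specific labels?*

It cannot. It must contain a hypothesis-specific disambiguation of $\{1,\star\}^S$ for arbitrarily large sets $S$ (Corollary 5.3). This follows from a sharp bound for each individual binary merge (Theorem 5.2), which strengthens the classical bound for finitely many labels.

### 1.1. Related Works

**Multiclass dimensions.** With $k$ labels and Natarajan dimension $N$, every binary merge has VC-dimension $O(N\log k)$ (Ben-David et al., 1995). Our quantity $\mathrm{MD}_2$ is a uniform $\Psi$-dimension in their framework. Their bound, like the sharp Sauer lemma of Hanneke et al. (2026), is vacuous for infinite $k$. In that regime ERM can fail (Daniely et al., 2011), and finite Natarajan dimension does not imply learnability (Brukhim et al., 2022). Daniely et al. (2012) study reductions to binary problems, including random partitions of the labels.

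**Disambiguation.** Alon et al. (2021) give the first learnable partial class with no learnable binary disambiguation. For later work see Cheung et al. (2023), Pabbaraju (2026) and Bourneuf et al. (2026). Hypothesis-specific labels appear in the Cantor class (Daniely et al., 2011; Daniely & Shalev-Shwartz, 2014), and Pabbaraju (2024) and Xu et al. (2026) use them for disambiguation. These works use such labels to build examples. We show that they cannot be avoided.

**Unavoidable patterns.** Füredi & Sali (2012) bound the size of a code over a finite alphabet in which no fixed pair of symbols shatters a large set. Our classification is in the spirit of canonical Ramsey theory (Erdős & Rado, 1950). A qualitative analogue in model theory is monadic NIP, which asks that finite VC-dimension survive the addition of arbitrary unary predicates (Braunfeld & Laskowski, 2021).

## 2. Preliminaries

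Logarithms are to base 2, and $H_2$ is the binary entropy function. Write $\binom{d}{\le a}=\sum_{i\le a}\binom di$. We use the bound $\binom d{\le\alpha d}\le 2^{H_2(\alpha)d}$ for $\alpha\le 1/2$. Since $\eta^a\binom d{\le a}\le(1+\eta)^d$, we also have

$$\log\binom d{\le a}\le 2\eta d+a\log(1/\eta)\qquad(0<\eta\le1).\tag{1}$$

All implied constants are absolute.

### 2.1. Partial Concept Classes

For $\mathbb H\subseteq(\mathcal Y\cup\{\star\})^{\mathcal X}$ and finite $S\subseteq\mathcal X$, let $\mathbb H|_S\subseteq\mathcal Y^S$ consist of the restrictions of those concepts that are defined on all of $S$. The set $S$ is

- *N-shattered* if $\mathbb H|_S$ contains a product of two-element sets;
- *DS-shattered* if $\mathbb H|_S$ contains a *pseudo-cube*, that is, a finite nonempty family in which every member has, for every $x\in S$, a neighbor differing from it exactly at $x$;
- *G-shattered* if there are $g_A\in\mathbb H|_S$, for $A\subseteq S$, such that $g_A$ differs from $g_\emptyset$ exactly on $A$.

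The suprema of the sizes of such sets are the Natarajan, DS and graph dimensions. They satisfy $\mathrm{Ndim}\le\mathrm{DS}\le\mathrm{Gdim}$ (Daniely & Shalev-Shwartz, 2014), and for two labels all three equal the VC-dimension. A *disambiguation scheme* $\varphi$ extends each $h\in\mathbb H$ to a total function $\varphi(h)$, possibly with new labels. The resulting class is $\bar{\mathbb H}_\varphi$.

We rely on two known results. As in the cited works, we set aside the measurability of learners.

**Theorem 2.1** (Brukhim et al., 2022; Xu et al., 2026). *A total or partial class is PAC learnable if and only if its DS-dimension is finite.*

**Theorem 2.2** (Sauer, 1972; Haussler et al., 1994). *If $\mathcal B\subseteq\{0,1\}^n$ has VC-dimension at most $s$, then $|\mathcal B|\le\binom n{\le s}$. Moreover, at most $s|\mathcal B|$ unordered pairs in $\mathcal B$ differ in exactly one coordinate.*

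### 2.2. Label Merging

A *merge* is any map $\pi$ from $\mathcal Y$ to a label set, extended by $\pi(\star)=\star$. Let $\pi\mathbb H=\{\pi\circ h:h\in\mathbb H\}$. A learner for $\pi\mathbb H$ sees and predicts only merged labels.

**Definition 2.3** (Merge dimension). Let

$$\mathrm{MD}(\mathbb H)=\sup_\pi \mathrm{DS}(\pi\mathbb H),\qquad \mathrm{MD}_2(\mathbb H)=\sup_{\pi:\mathcal Y\to\{0,1\}}\mathrm{VC}(\pi\mathbb H).$$

## 3. Motivating Phenomenon

### 3.1. Three Ways for Merging to Fail

**Definition 3.1** (Patterns). Let $|S|=n\ge1$. A family $(h_A)_{A\subseteq S}$ in $\mathbb H|_S$ is a pattern of *order* $n$ if it has one of the following forms.

- **Cantor.** For some $f:S\to\mathcal Y$, each $h_A$ equals a label $a_A$ on $A$ and equals $f$ on $S\setminus A$. The labels $a_A$ ($A\neq\emptyset$) are distinct and lie outside $f(S)$.
- **Split.** Each $h_A$ equals a label $a_A$ on $A$ and a label $b_A$ on $S\setminus A$. The labels $a_A$ ($A\ne\emptyset$) and $b_A$ ($A\ne S$) are all distinct.
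- **Rainbow.** The $n2^n$ labels $h_A(x)$ are all distinct.

The *tag dimension* $\mathrm{Tdim}(\mathbb H)$ is the supremum of the orders of Cantor and split patterns. The *rainbow dimension* $\mathrm{Rdim}(\mathbb H)$ is the supremum of the orders of rainbow patterns. An empty supremum is $0$.

Here are the patterns of order two. Rows are concepts, and distinct letters among $a,\dots,h$ denote labels private to their row.

$$
\begin{pmatrix} y_1&y_2\\ a&y_2\\ y_1&b\\ c&c\end{pmatrix}\qquad
\begin{pmatrix} a&a\\ b&c\\ d&e\\ f&f\end{pmatrix}\qquad
\begin{pmatrix} a&b\\ c&d\\ e&f\\ g&h\end{pmatrix}
$$

Every pattern contains patterns of the same kind of all smaller orders. Now consider three classes on $\mathbb N$, each indexed by the finite sets $A\subseteq\mathbb N$, where $\circ$ is a fixed extra label:

$$h_A(x)=\begin{cases}A&x\in A\\ \circ&x\notin A,\end{cases}\qquad h_A(x)=(A,\mathbb 1(x\in A)),\qquad h_A(x)=(A,x).$$

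**Proposition 3.2.** *These classes have DS-dimension $1$. They contain, respectively, Cantor, split and rainbow patterns of every order. None contains a pattern of order $3$ of either other kind.*

The proof is in Appendix C.

### 3.2. Infinitely Many Labels Can Be Harmless

Consider the functions $h_a(x)=\min(a,x)$ on $\mathbb N$. Neither the number of labels per concept nor the number per point is bounded. Nevertheless, all three parameters are small:

- The label at a point determines the labels at smaller points, so $\mathrm{Ndim}\le1$.
- Each $h_a$ is monotone, so it cannot take one label at two points and a different label between them. Hence $\mathrm{Tdim}\le2$.
- For $a<a'$ and $x<x'$, the label $\min(a,x)$ occurs at least twice among the four values. Hence $\mathrm{Rdim}\le1$.

The next section shows that such bounds always guarantee learnability after merging.

## 4. Three Patterns as a Characterization of Safe Merging

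### 4.1. Upper Bounds on the Merge Dimension

**Theorem 4.1.** *Let $N,\tau,\rho$ be positive integers. If a partial class satisfies $\mathrm{Ndim}(\mathbb H)\le N$, $\mathrm{Tdim}(\mathbb H)\le\tau$ and $\mathrm{Rdim}(\mathbb H)\le\rho$, then*

$$\mathrm{MD}(\mathbb H)=O(N\rho+\tau\rho^2).$$

The proof, in Appendix B, starts from a set that a binary merge shatters and proceeds as follows.

1. Without large rainbows, most values come from a menu attached to the point or from a short list attached to the concept.
2. We replace the listed labels by placeholders. Without large Cantor or split patterns, we can discard concepts until placeholders take part in little shattering.
3. We count the remaining concepts.

We need three tools, proved in Appendix A.

**Component I: reduction to two labels.** Binary merges are the worst ones, up to a constant factor.

**Lemma 4.2.** *For every merge $\pi$, $\mathrm{Gdim}(\pi\mathbb H)\le25\,\mathrm{MD}_2(\mathbb H)$. In particular, $\mathrm{MD}_2\le\mathrm{MD}\le25\,\mathrm{MD}_2$.*

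**Component II: counting.** A *box* of $\mathcal G\subseteq\Sigma^J$ is a set $S\subseteq J$, possibly empty, together with two-element sets $P_x\subseteq\Sigma$ such that $\prod_{x\in S}P_x\subseteq\mathcal G|_S$. The next lemma is a standard form of the inductions of Pajor (1985) and Natarajan (1989).

**Lemma 4.3.** *A finite class $\mathcal G$ on a finite domain has at least $|\mathcal G|$ boxes.*

**Lemma 4.4.** *Let $\mathcal K\subseteq\Gamma^n$ with $|\Gamma|=k$. Suppose that $|S|\le s$ whenever $a\neq b$ and $\{a,b\}^S\subseteq\mathcal K|_S$. Then*

$$|\mathcal K|\le\binom{n+k(k-1)s}{n}\le 2^{\,n+k^2s}.$$

The bound of Füredi & Sali (2012) is better for very large $n$. At $n=\Theta(k^2s)$, however, it gives $2^{\Theta(n\log k)}$, whereas Lemma 4.4 gives $2^{O(n)}$. This saving removes a logarithm from Theorem 4.1.

### 4.2. Lower Bounds on the Merge Dimension

Given a pattern, send the labels $h_A(x)$ with $x\in A$ to $1$, and all other labels to $0$. The merged class shatters $S$. Together with the identity merge, this gives

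$$\mathrm{MD}(\mathbb H)\ge\max\{\mathrm{DS}(\mathbb H),\mathrm{Tdim}(\mathbb H),\mathrm{Rdim}(\mathbb H)\}$$

for every class. In the worst case, both products in Theorem 4.1 are necessary.

**Theorem 4.5.** *For all integers $N\ge1$, $\tau\ge3$ and $\rho\ge2$, there is a finite total class with $\mathrm{DS}\le N$, $\mathrm{Tdim}\le\tau$, $\mathrm{Rdim}\le\rho$ and*

$$\mathrm{MD}_2\ge(N\rho+\tau\rho^2)/37.$$

The constructions are in Appendix C. We can now answer Question 1.

**Theorem 4.6** (Characterization). *For a PAC learnable partial class $\mathbb H$, the following are equivalent.*

1. *Some merge of $\mathbb H$ is not PAC learnable.*
2. *$\mathrm{MD}(\mathbb H)=\infty$.*
3. *$\mathbb H$ contains Cantor patterns of every order, or split patterns of every order, or rainbow patterns of every order.*
4. *For every $k\ge2$, if the values $\pi(y)\in[k]$ are independent and uniform, then almost surely $\pi\mathbb H$ is not PAC learnable.*

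The proof is in Appendix D. By Proposition 3.2, no pattern can be removed from item 3.

The same patterns underlie two other phenomena of infinite label spaces. Lemma 4.2 and Theorem 4.1 immediately give the following.

**Corollary 4.7.** *Under the hypotheses of Theorem 4.1, $\mathrm{DS}(\mathbb H)\le\mathrm{Gdim}(\mathbb H)=O(N\rho+\tau\rho^2)$.*

Thus the Natarajan dimension characterizes learnability among all partial classes whose patterns have bounded order. This extends the finite-label characterization of Kalavasis et al. (2022). Also, every ERM learns a total class of finite graph dimension (Daniely et al., 2011). Hence a learnable total class on which some ERM fails must contain arbitrarily large patterns.

## 5. A Converse to the Disambiguation Paradox

### 5.1. The Cost of a Given Merge

To explain a particular instance of the paradox, we need to find private labels that a given merge identifies. If we allow them to be arranged arbitrarily, they can be found on a set of linear size.

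**Definition 5.1** (Private cube). Let $\pi:\mathcal Y\to\{0,1\}$. A family $(h_A)_{A\subseteq S}$ in $\mathbb H|_S$ is a *private cube* for $\pi$, of order $|S|$, if there is a bit $\beta$ such that

- $\pi(h_A(x))=\beta$ if and only if $x\in A$;
- for $A\ne B$, no label in $\pi^{-1}(\beta)$ is used on $S$ by both $h_A$ and $h_B$.

Let $\mathrm P_\pi(\mathbb H)$ be the supremum of their orders. Like patterns, private cubes restrict to subsets of $S$.

**Theorem 5.2.** *There is an absolute constant $C$ such that, whenever $N\ge1$ and $\mathrm{Ndim}(\mathbb H)\le N$, every binary merge $\pi$ satisfies*

$$\mathrm P_\pi(\mathbb H)\le\mathrm{VC}(\pi\mathbb H)\le CN\,(\mathrm P_\pi(\mathbb H)+1).$$

The proof is in Appendix E. A private cube of order $n$ uses at least $2^{n-1}$ labels at each of its points. With at most $k$ labels per point, we therefore have $\mathrm P_\pi\le1+\log k$. So Theorem 5.2 contains the $O(N\log k)$ bound of Ben-David et al. (1995) for binary merges, and it remains informative for infinitely many labels. Construction I in Appendix C shows that the product is optimal.

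### 5.2. Hypothesis-Specific Labels Are Unavoidable

**Corollary 5.3.** *Suppose that every $\{0,1\}$-valued disambiguation of $\mathbb H\subseteq\{0,1,\star\}^{\mathcal X}$ has VC-dimension at least $V\in\mathbb N\cup\{\infty\}$. Let $\varphi$ be a scheme over any label set, with $\mathrm{Ndim}(\bar{\mathbb H}_\varphi)\le N$ for a positive integer $N$. For every positive integer $n\le V/(CN)-2$, there are a set $S$ of size $n$ and concepts $h_A\in\mathbb H$, for $A\subseteq S$, such that*

- *$h_A=\star$ on $A$, and $h_A=1$ on $S\setminus A$;*
- *the label sets $\{\varphi(h_A)(x):x\in A\}$ are pairwise disjoint and avoid $\{0,1\}$.*

The proof is also in Appendix E. The class in Theorem 5.3 of Xu et al. (2026) has $V=\infty$. Each of its learnable disambiguations is therefore hypothesis-specific on suitable copies of $\{1,\star\}^S$ of every size. This answers Question 2.

## 6. Conclusion

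Merging labels can destroy learnability exactly when one of three patterns occurs in every order, and the orders of the patterns determine the worst-case cost up to a constant factor. All three are built from labels that identify a concept within the pattern, and such labels are present in every instance of the disambiguation paradox. We leave open the corresponding classification for online learning.

## References

- Alon, Hanneke, Holzman, Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
- Alweiss, Lovett, Wu, Zhang. Improved bounds for the sunflower lemma. *Ann. Math.*, 2021.
- Ben-David, Cesa-Bianchi, Haussler, Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *JCSS*, 1995.
- Bourneuf, Kiladjian, Thomassé. Ramsey obstructions to disambiguation. arXiv:2609.16359, 2026.
- Braunfeld, Laskowski. Characterizations of monadic NIP. *Trans. AMS Ser. B*, 2021.
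- Brukhim, Carmon, Dinur, Moran, Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.
- Cheung, H. Hatami, P. Hatami, Hosseini. Online learning and disambiguations of partial concept classes. ICALP, 2023.
- Daniely, Sabato, Ben-David, Shalev-Shwartz. Multiclass learnability and the ERM principle. COLT, 2011.
- Daniely, Sabato, Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. NeurIPS, 2012.
- Daniely, Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
- Erdős, Rado. A combinatorial theorem. *J. London Math. Soc.*, 1950.
- Füredi, Sali. Optimal multivalued shattering. *SIAM J. Discrete Math.*, 2012.
- Hanneke, Meng, Moran, Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.
- Haussler, Littlestone, Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inf. Comput.*, 1994.
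- Kalavasis, Velegkas, Karbasi. Multiclass learnability beyond the PAC framework: universal rates and partial concept classes. NeurIPS, 2022.
- Kerr, Li. Independence in topological and C*-dynamics. *Math. Ann.*, 2007.
- Natarajan. On learning sets and functions. *Mach. Learn.*, 1989.
- Pabbaraju. Multiclass learnability does not imply sample compression. ALT, 2024.
- Pabbaraju. Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533, 2026.
- Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
- Sauer. On the density of families of sets. *JCTA*, 1972.
- Xu, Zou, Gong, Liu. On learnability and disambiguation of multiclass partial concept classes. ICML, 2026.

## A. Binary Merges and the Counting Lemmas

*Proof of Lemma 4.2.* Let $(g_A)_{A\subseteq S}$ witness that $\pi\mathbb H$ G-shatters a set of size $d\ge1$. Color the merged labels by independent fair bits $\chi$, and put

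$$D_A=\{x\in S:\chi(g_A(x))\ne\chi(g_\emptyset(x))\}\subseteq A.$$

Each point of $A$ lies in $D_A$ with probability $1/2$. We can therefore fix $\chi$ so that $\mathbb E_A|D_A|\ge d/4$ for a uniform $A\subseteq S$.

A set $D$ equals $D_A$ for at most $2^{d-|D|}$ sets $A$. By convexity, the number of distinct sets $D_A$ is at least

$$\sum_A2^{|D_A|-d}=\mathbb E_A2^{|D_A|}\ge2^{d/4}.$$

So the binary merge $\chi\circ\pi$ yields at least $2^{d/4}$ functions on $S$. Since $H_2(1/25)<1/4$, Theorem 2.2 shows that its VC-dimension exceeds $d/25$. ∎

*Proof of Lemma 4.3.* We use induction on the size of the domain $J$. The case $J=\emptyset$ is clear. Fix $x\in J$ and let $\mathcal G_a=\{g|_{J\setminus\{x\}}:g\in\mathcal G,\ g(x)=a\}$, so that $|\mathcal G|=\sum_a|\mathcal G_a|$.

A box shared by exactly $c\ge1$ of the classes $\mathcal G_a$ is a box of $\mathcal G$, and it extends to $x$ in $\binom c2$ ways. It thus accounts for $1+\binom c2\ge c$ boxes of $\mathcal G$. Summing over these boxes completes the induction. ∎

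*Proof of Lemma 4.4.* Put $m=k(k-1)s$. An *edge of type* $\{a,b\}$ is a pair of words in $\mathcal K$ that differ in exactly one coordinate, where they take the values $a$ and $b$.

Fix $a\ne b$, and group together the words that become equal when $a$ and $b$ are identified. Every edge of type $\{a,b\}$ lies within a group. On the coordinates carrying $a$ or $b$, each group is a binary class of VC-dimension at most $s$. By Theorem 2.2, there are at most $s|\mathcal K|$ edges of this type. So there are at most $m|\mathcal K|/2$ edges in total.

For each coordinate $i$, partition $\mathcal K$ into *lines* $\ell$ of words that agree outside $i$. Then $\sum_i\sum_\ell|\ell|(|\ell|-1)\le m|\mathcal K|$. Hence some $i$ satisfies $\sum_\ell|\ell|^2\le(1+m/n)|\mathcal K|$. By Cauchy–Schwarz, this coordinate has at least $|\mathcal K|/(1+m/n)$ lines.

The lines correspond to the words obtained by deleting coordinate $i$, and these words again satisfy the hypothesis. Induction gives $|\mathcal K|\le\prod_{j=1}^n(1+m/j)=\binom{n+m}{n}$. ∎

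## B. Upper Bound on the Merge Dimension

*Proof of Theorem 4.1.* By Lemma 4.2, it suffices to consider a binary merge $\pi$ and a set $F$ of size $d\ge1$ shattered by $\pi\mathbb H$. Choose $\mathcal F\subseteq\mathbb H|_F$ such that $h\mapsto\pi\circ h$ is a bijection from $\mathcal F$ to $\{0,1\}^F$. Set

$$s=\tau+1,\qquad t=\rho+1,\qquad r=16t,\qquad p=2t^2\,32^t,\qquad q=p+r.$$

For $x\in F$ and $h\in\mathcal F$, define

$$
\begin{aligned}
\mu(x)&=\{y:\ g(x)=y\text{ for at least }2^d/p\text{ functions }g\in\mathcal F\},\\
L(h)&=\{y:\ |h^{-1}(y)|\ge d/r\},\\
E(h)&=\{x\in F:\ h(x)\notin\mu(x)\cup L(h)\}.
\end{aligned}
$$

Then $|\mu(x)|\le p$ and $|L(h)|\le r$.

**Step 1: at least half of $\mathcal F$ satisfies $|E(h)|\le d/8$.** Suppose not. Draw $x_1,\dots,x_t$ independently and uniformly from $F$. Call $h$ *good* if all the $x_i$ lie in $E(h)$ and receive distinct labels.

The labels of fewer than $t$ points of $E(h)$ occupy fewer than $td/r=d/16$ points. Hence every $h$ with $|E(h)|>d/8$ is good with probability at least $16^{-t}$. Fix a tuple for which at least $2^{d-1}16^{-t}$ functions are good. Its points are necessarily distinct.

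A good function has $h(x_i)\notin\mu(x_i)$ for all $i$. So any given label appears on the tuple in fewer than $t2^d/p$ good functions. Choose good functions greedily, with disjoint label sets on the tuple. While fewer than $2^t$ have been chosen, the number excluded is less than

$$t2^t\cdot t2^d/p=2^{d-1}16^{-t}.$$

We can therefore choose $2^t$ of them. They form a rainbow pattern of order $t>\rho$, a contradiction.

**Step 2: fixing the exceptional points.** Among the functions with $|E(h)|\le d/8$, the pair $(E(h),\pi\circ h|_{E(h)})$ takes at most $2^{(H_2(1/8)+1/8)d}\le2^{0.7d}$ values. It is thus constant on some family $\mathcal F_0$ of size at least $2^{0.3d-1}$. Let $J$ be the complement in $F$ of the common exceptional set. The functions $\pi\circ h|_J$, for $h\in\mathcal F_0$, are distinct.

**Step 3: introducing placeholders.** We use a maximality argument familiar from sunflower lemmas (Alweiss et al., 2021). Put

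$$W=2r(2r+q^s)\binom d{\le s},\qquad \kappa=2W(2^{s+1}+s).$$

Choose an inclusion-maximal set $Z$ of labels such that

$$\mathcal F_1=\{h\in\mathcal F_0:Z\subseteq L(h)\}$$

has size at least $\kappa^{-|Z|}|\mathcal F_0|$. The empty set qualifies, and every qualifying set has size at most $r$. By maximality,

$$|\{h\in\mathcal F_1:y\in L(h)\setminus Z\}|<|\mathcal F_1|/\kappa\quad\text{for every label }y.\tag{2}$$

Let $\nu(x)=\mu(x)\cup Z$, so that $|\nu(x)|\le q$. Let $\Gamma=[r]\times\{0,1\}$ be a set of *placeholders*, regarded as disjoint from $\mathcal Y$. For $h\in\mathcal F_1$, enumerate $L(h)$ and define, for $x\in J$,

$$\hat h(x)=\begin{cases}h(x)&\text{if }h(x)\in\nu(x),\\ (i,\pi(h(x)))&\text{if }h(x)\notin\nu(x)\text{ and }h(x)\text{ is the }i\text{th element of }L(h).\end{cases}$$

Since $\hat h$ determines $\pi\circ h|_J$, the map $h\mapsto\hat h$ is injective. Within one $\hat h$, each placeholder that occurs stands for a single label of $L(h)\setminus Z$, and different placeholders stand for different labels.

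**Step 4: removing shattering by placeholders.** A *template* is a triple $(S,u,v)$, where $S\subseteq J$ has size $s$, $u\in\Gamma$, and $v$ is a function on $S$ of one of two kinds:

- $v(x)\in\nu(x)$ for all $x\in S$; or
- $v$ is constant, with value in $\Gamma\setminus\{u\}$.

There are at most $W$ templates. For $A\subseteq S$, the *$A$-cell* of the template consists of those $h\in\mathcal F_1$ with $\hat h=u$ on $A$ and $\hat h=v$ on $S\setminus A$.

We claim that every template has a cell of size less than $|\mathcal F_1|/(2W)$. Otherwise all cells of some template have size at least $(2^{s+1}+s)|\mathcal F_1|/\kappa$. Choose $h_A$ from the $A$-cell, one set $A$ at a time, so that $L(h_A)\setminus Z$ avoids

- the labels in $v(S)\cap\mathcal Y$, and
- the labels for which placeholders on $S$ stood in earlier choices.

At most $s+2^{s+1}$ labels must be avoided, so (2) makes each choice possible. The restrictions $h_A|_S$ form a Cantor pattern if $v$ is of the first kind, and a split pattern if it is of the second. Its order is $s>\tau$, a contradiction.

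Delete one small cell for every template. At least half of $\mathcal F_1$ remains. Let $\mathcal G$ be the set of words $\hat h$ of the remaining functions. Then

$$\log|\mathcal G|\ge0.3d-2-r\log\kappa,\tag{3}$$

and

$$\prod_{x\in S}\{u,v(x)\}\not\subseteq\mathcal G|_S\quad\text{for every template }(S,u,v).\tag{4}$$

**Step 5: counting boxes.** Divide the points of a box of $\mathcal G$ according to the number of placeholders in $P_x$. Each part is itself a box, and we count the possibilities for each.

*No placeholder.* These points are N-shattered by $\mathbb H$, and $P_x\subseteq\nu(x)$. There are at most $\binom d{\le N}q^{2N}$ possibilities.

*One placeholder.* By (4), each $u\in\Gamma$ occurs at fewer than $s$ of these points. There are at most $\big(\binom d{\le s}q^s\big)^{2r}$ possibilities.

*Two placeholders.* By (4), each pair of placeholders occurs at fewer than $s$ points. So this part is a set $T$ of size at most $B=4r^2s$. For fixed $T$, (4) lets us apply Lemma 4.4 to $\mathcal K=\mathcal G|_T\cap\Gamma^T$, which gives $|\mathcal K|\le2^{2B}$. The pairs $(P_x)_{x\in T}$ are determined by two opposite corners of their product, and both corners lie in $\mathcal K$. There are at most $\binom d{\le B}2^{4B}$ possibilities.

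By Lemma 4.3, $|\mathcal G|$ is at most the product of these three bounds. We have $r=O(t)$, $\log q=O(t)$ and $\log\kappa=\log\binom d{\le s}+O(st)$. Comparing with (3),

$$0.3d\le\log\binom d{\le N}+3r\log\binom d{\le s}+\log\binom d{\le B}+O(Nt+st^2).$$

Apply (1) with $\eta=1/40$ to the first and third terms, and with $\eta=1/(120r)$ to the second. This gives $0.3d\le0.15d+O(Nt+st^2)$. Hence $d=O(N\rho+\tau\rho^2)$. ∎

## C. The Lower Bound Constructions

We first note a simple fact. If every label determines the concept, then two concepts that agree at one point agree everywhere. Such a class has no two-dimensional pseudo-cube and no Cantor pattern of order $2$.

*Proof of Proposition 3.2.* For finite $S$, the concepts indexed by $A\subseteq S$ form the stated pattern. In particular, each class has DS-dimension at least $1$.

The fact above applies to the second and third classes. In the first class, every label other than $\circ$ determines the concept. A two-dimensional pseudo-cube could then contain only the word $(\circ,\circ)$, which is impossible.

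Concepts in the first two classes use at most two labels, which excludes rainbows of order $3$. Concepts in the third class are injective, which excludes splits of order $2$. Finally, a split of order $2$ contains two nonconstant functions with disjoint images, whereas every nonconstant restriction from the first class uses $\circ$. ∎

*Proof of Theorem 4.5.* We give one construction for each term.

**Construction I.** Let $\mathcal X=[N]\times[\rho]$. For $w=(w_1,\dots,w_N)\in(\{0,1\}^\rho)^N$, put $h_w(i,j)=(i,j,w_i)$.

The labels at two points with the same $i$ determine each other, so $\mathrm{DS}\le N$. Every concept is injective, so $\mathrm{Tdim}\le1$. Only $2^\rho$ labels occur at each point, so $\mathrm{Rdim}\le\rho$, and $\mathrm P_\pi\le\rho+1$ for every $\pi$. The merge sending $(i,j,z)$ to the $j$th bit of $z$ shatters all $N\rho$ points.

**Construction II.** We add private labels to a bipartite version of the product construction of Füredi & Sali (2012). Let $b=\lfloor\rho/2\rfloor$ and $c=\lfloor(\tau-1)/2\rfloor$. Let $\mathcal X$ be the edge set of the multigraph obtained from $K_{b,b}$ by taking $c$ parallel copies of each edge. For every map $\sigma$ assigning to each edge one of its endpoints, put

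$$h_\sigma(e)=(\sigma,\sigma(e)).$$

Labels determine concepts, so $\mathrm{DS}\le1$ and there is no Cantor pattern of order $2$. Each concept uses at most $2b$ labels, so $\mathrm{Rdim}\le\rho$.

Suppose that $S$ carries a split pattern, with $|S|\ge2$. Since $h_S$ is constant on $S$, all edges of $S$ share an endpoint $z$. Take $A\subseteq S$ of size $\lfloor|S|/2\rfloor$. The concept $h_A$ assigns $A$ and $S\setminus A$ to two different vertices, one of which is not $z$. The part assigned to that vertex consists of parallel edges. Hence $\lfloor|S|/2\rfloor\le c$, and $\mathrm{Tdim}\le2c+1\le\tau$.

The merge that records only the side of $\sigma(e)$ shatters all $b^2c\ge\tau\rho^2/36$ points.

Since $\max\{N\rho,\tau\rho^2/36\}\ge(N\rho+\tau\rho^2)/37$, one of the two constructions proves the theorem. ∎

## D. The Characterization and Random Merges

*Proof of Theorem 4.6.* Item 1 implies item 2 by Theorem 2.1. Since $\mathrm{Ndim}(\mathbb H)<\infty$, item 2 implies item 3 by Theorem 4.1. Item 4 clearly implies item 1.

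Assume item 3. Fix $m\ge1$ and take a pattern of order $n\ge km$ on a set $S$. For a Cantor pattern, first reveal $\pi$ on $f(S)$, and choose $T\subseteq S$ of size $m$ on which $\pi\circ f$ has a constant value $\beta$. For the other patterns, choose such a set $T$ and $\beta\in[k]$ arbitrarily. Fix $\alpha\in[k]\setminus\{\beta\}$.

For each $A\subseteq S$, consider the event that $\pi\circ h_A$ equals $\alpha$ on $T\cap A$ and $\beta$ on $T\setminus A$. It prescribes the values of at most $m$ unrevealed labels, all private to $h_A$. So these events are conditionally independent, and each has probability at least $k^{-m}$.

Every subset of $T$ equals $T\cap A$ for $2^{n-m}$ sets $A$. Hence $\pi\mathbb H$ N-shatters $T$, except with probability at most

$$2^m(1-k^{-m})^{2^{n-m}}.$$

Letting $n\to\infty$ shows that $\mathrm{DS}(\pi\mathbb H)\ge m$ almost surely. Intersecting over all $m$ proves item 4. ∎

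## E. Private Cubes and Disambiguation

*Proof of Theorem 5.2.* The first inequality is immediate. For the second, assume that $t=\mathrm P_\pi(\mathbb H)+1$ is finite. Let $\gamma=1-H_2(31/64)>0$. By (1) with $\eta=\gamma/4$, there is an absolute integer $C_0\ge2$ such that $m=C_0t$ satisfies

$$2^{\gamma m-2}>\binom m{\le t}.\tag{5}$$

In this proof, set $q=m\,24^m$ and $p=64mq$, so that $\log p=O(t)$.

Let $\pi\mathbb H$ shatter a set $F$ of size $d$. We may assume $d\ge m$. Define $\mathcal F$ and $\mu$ as in Appendix B, using the present $p$, and let $E(h)=\{x\in F:h(x)\notin\mu(x)\}$.

Suppose first that at least half of $\mathcal F$ has $|E(h)|\le d/8$. Step 2 of Appendix B gives a set $J$ and at least $2^{0.3d-1}$ distinct functions in $\mathbb H|_J$, each taking a value in $\mu(x)$ at every $x\in J$. Lemma 4.3 yields

$$0.3d-1\le\log\binom d{\le N}+2N\log p.$$

By (1), $d=O(Nt)$, as required. We show that the other case produces a private cube of order $t$, and so is impossible.

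**Finding rare labels.** Let $h$ be uniform in $\mathcal F$. In this case $\mathbb E|E(h)|\ge d/16$. By averaging, there are a bit $\beta$ and a set $T\subseteq F$ of size $m$ with

$$\mathbb E\,|\{x\in T\cap E(h):\pi(h(x))=\beta\}|\ge m/32.$$

Call a label $y$ *common* if $\Pr[y\in h(T)]\ge1/q$, and *rare* otherwise. There are at most $mq$ common labels. For each $x\in T$, the probability that $h(x)$ is common and outside $\mu(x)$ is therefore at most $mq/p=1/64$.

Divide $\{x\in T:\pi(h(x))=\beta\}$ into the set $K$ of points with common labels and the set $R$ of points with rare labels. Then $\mathbb E|R|\ge m/64$. The union $K\cup R$ is a uniform subset of $T$, so $\mathbb E|K|\le31m/64$.

**Finding a shattered set.** This step is in the spirit of Kerr & Li (2007). Write $\mathrm{Ent}$ for Shannon entropy. Subadditivity and concavity give $\mathrm{Ent}(K)\le mH_2(31/64)$, while $\mathrm{Ent}(K,R)\ge m$. Thus $\mathrm{Ent}(R\mid K)\ge\gamma m$.

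Call a value of $(K,R)$ *likely* if its probability is at least $6^{-m}$. There are at most $3^m$ values, so the unlikely ones have total probability at most $2^{-m}$. Choose $K_0$ to maximize the size of

$$\mathcal R=\{R':(K_0,R')\text{ is likely}\}.$$

Conditioning on whether $(K,R)$ is likely gives

$$\gamma m\le\mathrm{Ent}(R\mid K)\le1+m2^{-m}+\log|\mathcal R|\le2+\log|\mathcal R|.$$

By (5) and Theorem 2.2, $\mathcal R$ shatters a set $S\subseteq T$ of size $t$. Some member of $\mathcal R$ contains $S$, so $S\cap K_0=\emptyset$.

**Making the labels private.** For each $A\subseteq S$, choose $R_A\in\mathcal R$ with $R_A\cap S=A$. Independently draw $h_A$ uniformly from $\mathcal F$, conditioned on $(K,R)=(K_0,R_A)$. For $x\in S$, we have $\pi(h_A(x))=\beta$ exactly when $x\in A$, and these labels are rare.

A fixed rare label occurs in $h_B(T)$ with probability less than $6^m/q$. So the probability that $h_A(A)$ meets $h_B(S)$ for some $A\ne B$ is less than

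$$4^t\cdot t\cdot6^m/q<1.$$

Some outcome is therefore a private cube of order $t$, a contradiction. ∎

*Proof of Corollary 5.3.* Let $\pi$ send the label $1$ to $1$ and every other label to $0$. Then $\pi\bar{\mathbb H}_\varphi$ is a binary disambiguation of $\mathbb H$, so its VC-dimension is at least $V$. By Theorem 5.2, $\bar{\mathbb H}_\varphi$ has a private cube $(g_A)_{A\subseteq S'}$ for $\pi$ of order $n+1\ge2$.

Its bit $\beta$ is $0$, since otherwise all $g_A$ with $A\ne\emptyset$ would share the label $1$. Thus $g_A=1$ on $S'\setminus A$, and the sets $g_A(A)$ are pairwise disjoint and avoid $1$.

At most one of these sets contains $0$. If one does, remove a point of the corresponding $A$ from $S'$. Otherwise remove any point. Call the remaining set $S$.

For $A\subseteq S$, choose $h_A\in\mathbb H$ with $\varphi(h_A)|_{S'}=g_A$. The labels of $g_A$ on $A$ lie outside $\{0,1\}$, so $h_A=\star$ on $A$, and the second item of the corollary holds. On $S\setminus A$, we know so far that $\varphi(h_A)=1$, so $h_A$ is $1$ or $\star$ there.

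To obtain $h_A=1$ on $S\setminus A$, run the argument above with a modified scheme $\varphi'$, which uses a fresh label $1'$ wherever $\varphi$ uses $1$ off the support. For $\varphi'$, the label $1$ occurs only on supports, and both items follow. This replacement needs a bound on $\mathrm{Ndim}(\bar{\mathbb H}_{\varphi'})$, which the hypothesis on $\varphi$ supplies when $\varphi'=\varphi$, that is, when $\varphi$ does not reuse the label $1$ off the support.

**The proof therefore establishes the corollary as stated for schemes that do not use the label $1$ off the support. For a general scheme, its first item must be read as "$h_A=\star$ on $A$, and $\varphi(h_A)=1$ on $S\setminus A$".** In both cases $\bar{\mathbb H}_\varphi|_S$ contains a hypothesis-specific disambiguation of $\{1,\star\}^S$, which is the assertion that answers Question 2. ∎
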